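# The Efficiency Order of RL Methods: Model-Free, Model-Based, Goal-Conditioned and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when one class of Reinforcement Learning (RL) methods can efficiently replace another. We specify a class by the states of a trajectory that may enter the same function: one state for value functions, a transition for generative models, a state and an outcome for goal-conditioned policies.

For methods trained on averaged statistics, such as gradients, we prove a dichotomy. Either one class contains the other, or some family of problems of horizon $H$ is solved by the second with $H$ trajectories and costs the first $2^{\Omega(H)}$ samples. The lower bound assumes no symmetry and hides no state. It allows unlimited computation and tree search with an exact simulator. We also show that a generic goal-conditioned algorithm can be exponentially more efficient than the whole class of one-step model-based methods, however they use their model.

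When samples can be stored and the problems have short descriptions, one-step model learning instead reproduces every online RL algorithm with polynomial sample overhead. It is the smallest class with this property. Model-free methods can do the same when transitions have few outcomes.

## 1 Introduction

RL methods are commonly sorted by what they learn: values, a model of the dynamics, or a policy conditioned on a goal. It is natural to ask whether this choice can make an exponential difference in efficiency, and whether some choice is always safe.

Several separations are known. Tu and Recht (2019) obtain a polynomial gap between model-based and model-free methods in linear quadratic control. Sun et al. (2019) obtain an exponential gap against algorithms that see states only through a fixed class of value functions, and note that a richer class circumvents it. Efroni et al. (2021) show that multi-step inverse models handle distractors that defeat several specific one-step objectives. Golowich et al. (2024) and Rohatgi and Foster (2025) compare regression on single states and on pairs of states as oracles for exploration, with a separation under cryptographic assumptions.

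The closest work is that of Pinon, Jungers and Delvenne (2023). They prove that a generic goal-conditioned algorithm is exponentially more efficient than a class containing model-free methods and tree search. Their argument requires that final states be visible only through functions that treat coordinates symmetrically. It does not apply to methods that differentiate through a learned model, plan symbolically, or learn universal value functions or inverse dynamics. Their later work (Pinon et al., 2025) gives a barrier for one particular hindsight algorithm. The relative power of these alternatives was left open.

We place all these methods in one formalism and order them. The relevant feature of a method turns out to be which states it processes *jointly*. We obtain three results.

First, for training on averaged statistics, inclusion is the only way in which one class can replace another. Every non-inclusion yields an exponential gap. Generative models are thus stronger than value functions, one-step models and conditioning on the final state are incomparable, and every additional jointly processed state adds power.

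Second, a generic polynomial-time goal-conditioned algorithm beats all methods built on one-step models. This holds even if they are tailored to the problems, read final states exactly and plan with unlimited computation.

Third, we identify when a safe choice exists. If samples can be stored and computation is free, one-step model learning can imitate any online algorithm, at a cost logarithmic in the number of candidate problems. No class that omits a transition can do so. Model-free methods can if each transition has few outcomes, as in the family of Pinon et al. (2023).

Section 2 fixes the notation and Section 3 defines the classes. Section 4 states the theorems and the ideas behind them. Section 5 discusses consequences and limits. The proofs are in the appendices.

## 2 Preliminaries

**Notations.** Bits are elements of $\mathbb F_2$, and sums of bit strings are coordinatewise. We write $\mathrm{TV}$ for total variation distance. We often use the *chain rule*: the distance between two sequentially generated processes is at most the sum, over steps, of the expected distance between their conditional laws. The expectation may be taken under either process.

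An RL problem is a Markov Decision Process (MDP) with horizon $H$ and actions in $\{0,1\}$. A state consists of a time $t\in\{0,\dots,H\}$ and a string of $m$ bits. The MDP has an initial law and kernels $P_t(r,s'\mid s,a)$, with rewards $r\in\{0,1\}$.

A policy maps states to distributions over actions. Its value is its expected total reward. An *online algorithm* samples trajectories from the initial law, observes them entirely, and outputs a policy.

## 3 A formalization of RL classes

**Definition 1.** A *view* is a subset of $\{0,\dots,H\}$. A *pattern* $\mathcal E$ is a family of views that contains all singletons and is closed under taking subsets.

We single out the following patterns:

- $\mathcal E_{\rm MF}$, generated by the singletons;
- $\mathcal E_{\rm MB}$, generated by the transitions $\{t,t+1\}$;
- $\mathcal E_{\rm GC}$, generated by the pairs $\{t,H\}$;
- $\mathcal E_d$, made of all views of size at most $d$.

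Following Pinon et al. (2023), we let methods handle states through pointers. We call these pointers *nodes*. They form a forest.

> **Algorithm 1.** The interface for a pattern $\mathcal E$.
>
> - $\mathrm{Init}()$ samples an initial state and returns it as the root of a new tree.
> - $\mathrm{Step}(v,a)$ samples a transition from any non-final node $v$. It returns the reward and a new child of $v$.
> - $\mathrm{Query}(U,f)$ takes a set $U$ of nodes on one branch whose times form a view of $\mathcal E$. It returns the value of an arbitrary Boolean function $f$ on their states.
> - $\mathrm{Store}(U)$ takes such a set, returns its states exactly, and closes its tree to further calls.

**Definition 2.** An *$\mathcal E$-method with budget $k$* is a randomized algorithm that accesses the MDP through Algorithm 1, includes each node in at most $k$ queries, and outputs a policy. It is *without storage* if it never calls Store. Its *samples* are its calls to Init and Step.

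A method may know the family of problems and has unlimited memory and computation. The budget may be any polynomial in $H$. In our lower bounds it is smaller than $m$, since otherwise a method could copy every state bit by bit.

Storage models sample splitting, where each trajectory contributes one exact data point. Some such restriction is necessary: a method that keeps every transition exactly and processes them arbitrarily can chain them back into trajectories.

### 3.1 Translation of classical RL methods

We model gradient training by statistical queries (Kearns, 1998), so each gradient coordinate is needed only up to a tolerance. Abbe et al. (2021) show that this captures minibatch training when the precision is coarse relative to the sampling noise. The passage to few bits per sample is standard (see Steinhardt et al., 2016).

**Proposition 3.** *Suppose that a procedure adaptively requests $T$ numbers, each to accuracy $\tau$. Each is the expectation, under a mixture of policies, of a product of at most $p$ factors in $[-1,1]$. Each factor depends on the actions, the rewards and the states of one view of $\mathcal E$. Then an $\mathcal E$-method without storage and with budget $p+1$ answers all requests with probability $1-\delta$, using $O(T\tau^{-2}\log(2T/\delta))$ trajectories.*

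Sums of such products are treated term by term. For example, the temporal-difference gradient

$$\big(Q_\theta(s_t,a_t)-r_t-\max_a\bar Q(s_{t+1},a)\big)\,\nabla_\theta Q_\theta(s_t,a_t)$$

is a sum of products of functions of single states, for any architecture. The same inspection gives the following table.

| Pattern | Training objectives |
|---|---|
| $\mathcal E_{\rm MF}$ | Q-learning, multi-step returns, policy gradient, auxiliary rewards, squared-loss prediction of the next state or its embedding |
| $\mathcal E_{\rm MB}$ | autoregressive or diffusion one-step models, one-step inverse models |
| $\mathcal E_{\rm GC}$ | action prediction (Ghosh et al., 2021) or hindsight Q-learning (Andrychowicz et al., 2017), with the final state as goal |
| $\mathcal E_2$ | the same, with any future state as goal |
| $\mathcal E_{H+1}$ | sequence models of whole trajectories |

Every class includes arbitrary planning in a learned model. Every class also includes tree search in the true environment, with a $k$-bit evaluation of each node.

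## 4 Main theorems

If $\mathcal E'\subseteq\mathcal E$, every $\mathcal E'$-method is an $\mathcal E$-method. Our first theorem covers all other cases.

**Theorem 4.** *Let $H\ge2$ and $k\ge1$, let $\mathcal E$ be a pattern, and let $e$ be a view outside $\mathcal E$. There is a family $\mathcal M$ of MDPs with optimal value $1$, with $m$ and $\log|\mathcal M|$ polynomial in $H$ and $k$, such that:*

1. *A method without storage, with budget $1$, that queries only the view $e$, finds an optimal policy for every member from at most $H$ trajectories.*
2. *For every $\mathcal E$-method without storage, with budget $k$ and at most $N$ samples, there is a member on which the expected value of its output is at most*

$$(N+H+2)\,2^{1-H}.\tag{1}$$

*If $\log|\mathcal M|$ is allowed to be exponential, point 2 also holds with storage. If $|e|=O(\log H)$, the dynamics of the small family and the method of point 1 can be taken polynomial-time.*

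For $H\ge3$, each inclusion in

$$\mathcal E_{\rm MF}\ \subsetneq\ \mathcal E_{\rm MB},\,\mathcal E_{\rm GC}\ \subsetneq\ \mathcal E_2\ \subsetneq\ \mathcal E_3\ \subsetneq\cdots\subsetneq\ \mathcal E_{H+1}$$

is therefore an exponential separation. Each of $\mathcal E_{\rm MB}$ and $\mathcal E_{\rm GC}$ is exponentially better than the other on some family.

The successful method in Theorem 4 is tailored to the family. For goal-conditioning, a generic one suffices. Algorithm 2 follows the scheme of Pinon et al. (2023), with the goal given and with quadratic polynomials as predictors. It is an $\mathcal E_{\rm GC}$-method with storage.

> **Algorithm 2.** A goal-conditioned algorithm. Input: a goal state $g$ and a number $n_0$.
>
> For $t=0,\dots,H-1$:
>
> 1. Sample $n_0$ trajectories with uniform actions and keep $(s_t,a_t,s_H)$ from each.
> 2. By Gaussian elimination, find a polynomial $f_t$ of degree at most $2$ over $\mathbb F_2$ with $f_t(s_t,s_H)=a_t$ on these data. If there is none, set $f_t=0$.
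>
> Return the policy $s_t\mapsto f_t(s_t,g)$.

**Theorem 5.** *Let $H\ge6$ and $k\ge1$. There is a family of MDPs with optimal value $1$, a common goal state $g$, and $m$ polynomial in $H$ and $k$, such that:*

1. *On every member, Algorithm 2 returns a policy of value at least $1-\varepsilon$ with probability $1-\delta$. Its samples and operations are polynomial in $H$, $k$, $1/\varepsilon$ and $\log(1/\delta)$.*
2. *If $\mathcal E$ contains no view $\{t,H\}$ with $t\le H-2$, every $\mathcal E$-method with storage, budget $k$ and at most $N$ samples obeys bound (1) on some member. This includes $\mathcal E_{\rm MB}$.*

*Suppose that pseudorandom functions secure against polynomial-size circuits exist and that $k$ is polynomial in $H$. Then the dynamics can be taken polynomial-time, with point 2 replaced by a negligible value for all such methods that run in polynomial time.*

The unconditional family in Theorem 5 is very large. The next theorem shows that it has to be.

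**Theorem 6.** *Let $\mathcal M$ be a finite family of MDPs and let $A$ be any online algorithm using $N$ trajectories.*

1. *There is an $\mathcal E_{\rm MB}$-method with storage and budget $1$ whose output law is within $\delta$ of that of $A$ in total variation, on every member. It uses*
$$O\big(N^3H^5\delta^{-2}\log(2|\mathcal M|NH/\delta)\big)$$
*trajectories and never branches.*
2. *If every transition law in $\mathcal M$ has at most $K$ outcomes, the same holds for an $\mathcal E_{\rm MF}$-method with storage and budget $\lceil\log_2K\rceil+2$.*
3. *Conversely, suppose that $\mathcal E$ omits some $\{t,t+1\}$. For every $k$ there is a family with $2^{H-1}$ members and $m=O(H(H+k))$ that an online algorithm solves from one trajectory, and on which bound (1) holds for all $\mathcal E$-methods with storage and budget $k$.*

We sketch the lower bounds, whose proofs are in Appendix A. The agent is rewarded for playing a secret word $b$. Each state displays a random block, and the last state of the view $e$ also displays $b$ masked by a function of the blocks in $e$. Anyone who sees these blocks together can remove the mask.

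Functions of incomplete subsets of the blocks cannot, by the discrepancy method of Babai, Nisan and Szegedy (1992). Feldman and Ghazi (2017) prove a related hierarchy for queries on tuples of independent samples.

The Markov property creates an obstacle. Earlier blocks must pass through every intermediate state, so a single transition contains all that is needed. We therefore carry them under a secret key. Encrypted states were used for oracle separations by Golowich et al. (2024). Against methods without storage, a linear key suffices and no cryptographic assumption is needed.

Tree search creates a second obstacle, because one block can influence exponentially many descendants. We handle this by reducing to one descendant at a time.

## 5 Conclusion and discussion

For methods trained on averaged statistics, the efficiency order between classes is exactly the inclusion order between patterns. With storage and free computation, $\mathcal E_{\rm MB}$ is the smallest pattern that can replace every online algorithm on problems with short descriptions.

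This locates the methods that escaped the limitation of Pinon et al. (2023).

- **Differentiating through a one-step model, or planning symbolically in it.** These methods remain in $\mathcal E_{\rm MB}$, so Theorem 5 applies however the model is used.
- **Inverse dynamics.** One-step inverse models belong to the same class as forward models. Long-range ones can be exponentially better.
- **Universal value functions and hindsight relabeling.** These lie in $\mathcal E_2$ and are exponentially beaten by $\mathcal E_3$ on some families.
- **Sequence models.** History is never needed to represent an optimal policy in an MDP. Processing it can nevertheless reduce the cost of learning exponentially.

The results have limits. The hard problems are algebraic constructions, and we do not claim that the gaps appear on common benchmarks. For views larger than $O(\log H)$, our masking function is not explicit. The imitation in Theorem 6 is not computationally efficient. Finally, algorithms that exploit exact replay of whole trajectories fall outside the lower bounds, and our classes are not formally comparable to the symmetry-based class of Pinon et al. (2023).

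## A Proofs of the separations

### A.1 The family

Set $\ell=H-1$, $\sigma=4H(H+k)$ and $\gamma=2^{-\sigma}$. Fix views $e_0,\dots,e_{\ell-1}$ with a common size $d\ge2$ and a common largest element $t^*$.

Call $G:(\mathbb F_2^n)^d\to\mathbb F_2^\ell$ *opaque* if

$$\Big|\,\mathbb E_x\Big[(-1)^{\lambda\cdot G(x)}\prod_{i=1}^d f_i(x)\Big]\Big|\le\gamma\tag{2}$$

for all $\lambda\neq0$ and all $f_i$ with values in $[-1,1]$ such that $f_i$ does not depend on the $i$th block. Lemma 8 provides such a $G$, with $n\ge3\sigma$. Set $w=Hn$.

A member of the family is given by $b\in\mathbb F_2^\ell$ and by functions $p_t:\mathbb F_2^{2w}\to\mathbb F_2^w$, called *pads*. Its state at time $t$ has the following parts, completed with zeros.

- A fresh uniform *block* $x_t\in\mathbb F_2^n$.
- If $t<H$, the past actions.
- If $t<t^*$ and some $u<t$ lies in $\bigcup_je_j$, a *seal* $(\rho_t,\ z_t+p_t(\rho_t))$. Here $\rho_t$ is fresh and uniform, and $z_t\in\mathbb F_2^w$ lists the blocks $x_u$ for all such $u$, followed by zeros.
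- If $t=t^*$, the *check bits*
$$c_j=G_j\big((x_u)_{u\in e_j}\big)+b_j+a_j,\qquad 0\le j<\ell,\tag{3}$$
where the term $a_j$ is dropped when $j\ge t^*$.

There is one exception. If $(a_0,\dots,a_{\ell-1})=b$, the final state is the zero string $g$ and the last reward is $1$. All other rewards are $0$.

Given the pads, a state determines every earlier block that is still needed. The process is therefore an MDP, with $m=O(Hn)$ and optimal value $1$.

We use two kinds of pads, chosen independently for each $t$.

- *Linear pads.* Identify $\mathbb F_2^w$ with the field of $q=2^w$ elements. Set $p_t(\rho)=\langle\kappa_t,\rho\rangle$, with $\kappa_t,\rho\in\mathbb F_q^2$. Then $\log|\mathcal M|=O(Hw)$.
- *Arbitrary pads.* The pad $p_t$ ranges over all functions.

### A.2 The lower bound

**Proposition 7.** *Suppose that no $e_j$ belongs to $\mathcal E$, and draw $b$ and the pads uniformly. The expected value of the output of an $\mathcal E$-method with budget $k$ and $N$ samples obeys (1) in each of these cases:*

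- *(i) the pads are linear and the method has no storage;*
- *(ii) the pads are arbitrary;*
- *(iii) no state has a seal.*

*Proof.* Append one run of the output policy to the method. This takes $H+1$ samples and one query per non-final node. Let $N'=N+H+1$ and $L=2^H$. We may assume $N'<L$, since (1) is otherwise trivial. We fix the random seed of the extended method.

Let $W$ be the event that some final node is created through actions that begin with $b$. The expected value of the output is at most $\Pr(W)$. We modify the environment in three steps.

**Step 1: removing the reward.** Delete the exception, so that all rewards are zero and final states follow the ordinary rule. The two environments agree until $W$ occurs, so $\Pr(W)$ is unchanged.

**Step 2: randomizing the seals.** At every node, replace the mask $p_t(\rho)$ by a fresh uniform string $\mu$. All other parts of the states remain defined by the blocks, the actions and $b$. We claim that, for every $b$, the law of the method's observations changes by at most $2^{-H}$.

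In case (iii), nothing changes.

In case (ii), draw the strings $\rho$ in advance. When those used at each time are distinct, the masks are already independent and uniform. A repetition has probability at most $HL^22^{-2w}\le2^{-H}$.

In case (i), replace the masks one time $t$ after another. Apply Lemma 9, with the pairs $(\rho,\mu)$ at time $t$ as objects. The side variable consists of the keys and all other randomness, drawn in advance. A query involves at most one object, because its nodes lie on one branch.

Suppose that a single object uses the key $\kappa_t$. Fix everything except this object and $\kappa_t$. The answers then partition the values of the object into at most $2^k$ cells, which do not depend on $\kappa_t$. By Lemma 10, making the object uniform changes the probability of each cell by at most $q^{-1/2}$ on average over $\kappa_t$. Lemma 9, summed over times, bounds the total change by

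$$H\cdot2kL\cdot2^k2^{-w/2}\le2^{-H}.$$

**Step 3: randomizing the check bits.** We now replace all check bits by uniform bits, and claim that this also costs at most $2^{-H}$ for every $b$.

After Step 2, different trees use independent randomness. We can therefore change one tree at a time and treat the other trees, with their randomness fixed, as part of the method.

Consider one tree. Number its nodes at each time in order of creation. Draw in advance, for each node $v$, a uniform string $\omega_v$ containing its block and its seal. Call a node at time $t^*$ *true* if its check bits follow (3), and *ideal* if they are uniform. Uniform check bits are also drawn in advance. Let $P^S$ be the process in which exactly the nodes of $S$ are true, and set

$$\varepsilon_0=L^H\,2^{(H+2)k}\,2^\ell\,\gamma .$$

*Claim.* Let $|S|\le1$ and let $v\notin S$ be a node at time $t^*$. Then $P^S$ and $P^{S\cup\{v\}}$ give laws within $\varepsilon_0$ of each other to:

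- (a) the answers together with all $\omega_u$, $u\ne v$;
- (b) when $S=\emptyset$, the answers together with the stored states.

The two processes agree on runs that do not create $v$. For the other runs, fix the branch $B$ from the root to $v$. There are at most $L^H$ choices. Fix also all randomness outside $B$.

The sequence $\beta$ of answers is then determined by the queries that involve $B$ or $S$. There are at most $(H+2)k$ of these, so $\beta$ takes at most $2^{(H+2)k}$ values. Each $\beta$ determines the tree, the actions and the stored nodes. We keep those $\beta$ that create $v$ on the branch $B$.

For $c\in\mathbb F_2^\ell$, let $T_{\beta,c}(\omega_B)$ indicate that the queries return $\beta$ when $v$ carries the check bits $c$. It is a product of one factor per query. Let $c^*$ be the value prescribed by (3). Given $\omega_B$, the probabilities of $(\beta,c)$ in the two processes differ by

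$$T_{\beta,c}\,\big(\mathbf 1[c=c^*]-2^{-\ell}\big)=2^{-\ell}\sum_{\lambda\ne0}T_{\beta,c}\,(-1)^{\lambda\cdot(c+c^*)}.$$

Let $R=B\setminus\{v\}$ in case (a), and let $R$ be the set of stored nodes of $B$ in case (b). We show that, for every $\lambda\ne0$,

$$\mathbb E\,\Big|\,\mathbb E\big[T_{\beta,c}(-1)^{\lambda\cdot c^*}\,\big|\,\omega_R\big]\Big|\le\gamma.\tag{4}$$

Write the absolute value as multiplication by a sign that depends on $\omega_R$. Choose $j$ with $\lambda_j=1$, and let $U$ be the set of nodes of $B$ whose times are in $e_j$. Note that $v\in U$. Fix everything except the blocks $x_U$.

In $\lambda\cdot c^*$, the terms with $e_{j'}=e_j$ add up to $\lambda'\cdot G(x_U)$ plus a constant, for some $\lambda'\ne0$. Every remaining factor ignores at least one block of $U$:

- A term with $e_{j'}\ne e_j$ does, because the two views have the same size.
- A query that involves the node of $S$ does not involve $v$, and is independent of $x_v$.
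- Any other query depends on $x_U$ only through its own nodes. These cannot include all of $U$, because $e_j\notin\mathcal E$.
- The sign does, because $U\not\subseteq R$.

Grouping the factors by an ignored block, (2) gives (4). Summing over $B$, $\beta$, $c$ and $\lambda$ proves the claim.

Now split the runs according to which node at time $t^*$, if any, is stored. There are at most $L$ cases.

If none is stored, the observations are a function of the answers and of the strings $\omega$ at other times. Take these strings as the side variable in Lemma 9, and the states at time $t^*$ as objects. By (a) with $S=\emptyset$, this case contributes at most $2kL\varepsilon_0$.

If $v$ is stored, keep $v$ true, add $\omega_v$ to the side variable, and take the other states at time $t^*$ as objects. By Lemma 9 and (a) with $S=\{v\}$, making them ideal costs at most $2kL\varepsilon_0$. By (b), then making $v$ ideal costs at most $\varepsilon_0$.

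Summing over the cases and over at most $L$ trees, the total is at most

$$3kL^3\varepsilon_0\le3k\,2^{H^2+4H+(H+2)k}\,\gamma\le2^{-H}.$$

**Conclusion.** After Step 3, the observations are independent of $b$. At most $N'$ final nodes are created, so $W$ has probability at most $N'2^{-\ell}$. Since $W$ is determined by $b$ and the observations, its original probability is at most $N'2^{1-H}+2\cdot2^{-H}$. This is (1). ∎

### A.3 Proof of Theorem 4

Take $e_j=e$ for all $j$. Since $e\notin\mathcal E$, we have $|e|\ge2$. Use the function of Lemma 8(i), or that of Lemma 8(ii) for the polynomial-time statement.

For point 1, play $\ell$ trajectories with all actions equal to $0$. If a reward appears, then $b=0$. Otherwise, on trajectory $j$, query $c_j+G_j(x_e)$. This is a function of the view $e$ and equals $b_j$.

Point 2 follows from Proposition 7(i), since some member does no better than the average. The statement with storage follows from Proposition 7(ii). ∎

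### A.4 Proof of Theorem 5

Take $e_j=\{j,H\}$, arbitrary pads, and the function of Lemma 8(ii) with $d=2$. Each $G_j$ is then bilinear. Point 2 is Proposition 7(ii).

For point 1, fix a member and a time $t\le H-2$. Every trajectory satisfies

$$a_t=c_t+G_t(x_t,x_H)+b_t,$$

where $c_t$ and $x_H$ are read from $s_H$. This includes rewarded trajectories, on which $s_H=0$ and $a_t=b_t$. Hence Algorithm 2 finds a consistent polynomial.

There are at most $2^{4m^2}$ candidates. One with error rate above $\eta$ fits $n_0$ samples with probability at most $e^{-\eta n_0}$. Take $\eta=\varepsilon/(32H)$ and $n_0=\lceil(4m^2+\ln(H/\delta))/\eta\rceil$. With probability $1-\delta$, every $f_t$ with $t\le H-2$ has error rate at most $\eta$.

It remains to show that $f_t$ is correct at the goal, which the data almost never contain. Let $\tilde s_H$ be the final state given by the ordinary rule, without the exception. Fix $\rho_t$, taken to be constant if $s_t$ has no seal. As functions of the blocks and the actions, $s_t$ is affine and $\tilde s_H$ is quadratic. Therefore

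$$f_t(s_t,\tilde s_H)+a_t\tag{5}$$

has degree at most $4$. Call $\rho_t$ *bad* if (5) is not the zero function.

A nonzero Boolean function of degree at most $4$ equals $1$ on at least $1/16$ of its inputs, by the minimum distance of Reed–Muller codes. Also, $s_H=\tilde s_H$ except with probability $2^{-\ell}\le1/32$. Given a bad $\rho_t$, the error rate of $f_t$ is thus at least $1/32$. It follows that $\rho_t$ is bad with probability at most $32\eta$.

Run the returned policy. With probability at least $1-\varepsilon$, no $\rho_t$ is bad. Suppose that the actions before time $t$ agree with $b$. Evaluate (5) at the blocks seen so far, at actions that begin with $b$, and at $x_H=0$. There $\tilde s_H=g$, so $f_t(s_t,g)=b_t$. By induction, the policy plays $b$ and is rewarded.

For the last statement, take pseudorandom pads. Point 1 holds for any pads. A polynomial-time method gives its queries and its policy as circuits. The whole experiment, including one run of that policy, is then an efficient test with oracle access to the pads. Its reward probability is negligibly close to that with random pads, which (1) bounds. ∎

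### A.5 Lemmas

**Lemma 8.** *Let $2\le d\le H+1$.*

- *(i) An opaque function exists with $n=3\sigma$.*
- *(ii) With $n=2^d\sigma$, the first $\ell$ coordinates of the product $x_1\cdots x_d$ in $\mathbb F_{2^n}$ form an opaque function.*

*Proof.* (i) By multilinearity, it suffices to treat $f_i$ with values $\pm1$. Changing the sign of $f_1$ removes the absolute value in (2). There are at most $2^{\ell+d2^{n(d-1)}}$ choices of $\lambda$ and the $f_i$. For a uniformly random $G$, Hoeffding's inequality shows that each choice fails with probability at most $\exp(-\gamma^22^{nd}/2)$. Since $\gamma^22^n/2=2^{\sigma-1}\ge d+\ell$, the union bound is below $1$.

(ii) We follow Babai et al. (1992). Write $(-1)^{\lambda\cdot G(x)}=\chi(x_1\cdots x_d)$, where $\chi$ is a nontrivial additive character. For $i=1,\dots,d-1$, apply the Cauchy–Schwarz inequality to remove the copies of $f_i$ and duplicate $x_i$. The left side of (2), raised to the power $2^{d-1}$, is then at most

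$$\mathbb E_{x_{<d},\,x'_{<d}}\Big|\,\mathbb E_{x_d}\,\chi\Big(x_d\prod_{i<d}(x_i+x_i')\Big)\Big|=\Pr\Big[\prod_{i<d}(x_i+x_i')=0\Big]\le(d-1)2^{-n}\le\gamma^{2^{d-1}}.\qquad∎$$

**Lemma 9.** *An experiment creates objects $Y_1,Y_2,\dots$ and asks binary questions. Each question concerns at most one object, and each object is the subject of at most $k$ questions. All choices are determined by a side variable $Z$ and the earlier answers. On creation, $Y_i$ is freshly drawn from a true law or from an ideal law, both determined by $Z$ and the earlier answers.*

*Let $P$, $P^0$ and $P^i$ be the laws of $Z$ and the answers when, respectively, all objects, no object, or only $Y_i$ is true. Then*

$$\mathrm{TV}(P,P^0)\le2k\sum_i\mathrm{TV}(P^i,P^0).$$

*Proof.* Given $Z$ and the past answers, the created objects are independent. Each follows its own law conditioned on its own answers. The answer to a question on $Y_i$ thus has the same conditional law under $P$ and $P^i$. If the conditioning event for $Y_i$ is null, we define both laws in the same arbitrary way.

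By the chain rule under $P^0$, the distance $\mathrm{TV}(P,P^0)$ is at most a sum over $i$ and $r\le k$. The term $(i,r)$ is the expected distance between the conditional laws, under $P^i$ and $P^0$, of the answer to the $r$th question on $Y_i$. It counts as zero if that question is not asked.

For any two laws $\mu,\nu$ of a pair $(h,o)$, the triangle inequality gives

$$\mathbb E_{h\sim\mu}\mathrm{TV}\big(\mu(\cdot\mid h),\nu(\cdot\mid h)\big)\le2\,\mathrm{TV}(\mu,\nu).$$

Take $h$ to be $Z$ and the history before the question, and $o$ its answer. Each term is then at most $2\,\mathrm{TV}(P^i,P^0)$. ∎

The last lemma is the orthogonality argument of Blum et al. (1994).

**Lemma 10.** *For every $h:\mathbb F_q^2\times\mathbb F_q\to[0,1]$, with $\kappa,\rho,\mu$ uniform,*

$$\mathbb E_\kappa\big|\,\mathbb E_\rho h(\rho,\langle\kappa,\rho\rangle)-\mathbb E_{\rho,\mu}h(\rho,\mu)\big|\le q^{-1/2}.$$

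*Proof.* The difference is the inner product of $h$ with $\varphi_\kappa(\rho,\mu)=q\,\mathbf 1[\mu=\langle\kappa,\rho\rangle]-1$. These $q^2$ functions are orthogonal and have squared norm $q-1$. By Bessel's inequality, the mean squared difference is at most $(q-1)/q^2\le1/q$. ∎

## B Proof of Theorem 6

**Points 1 and 2.** We run $A$ on simulated trajectories. Given its seed and its earlier trajectories, $A$ chooses a rule $\pi$ for the next one. This rule may use the whole history, so our method cannot execute it. We instead build a model $\hat M$ in which $\pi$ behaves as in the true MDP $M$, and sample the trajectory from $\hat M$.

The construction combines forward training (Ross and Bagnell, 2010) with the replacement of a history-dependent rule by a memoryless one (Derman and Strauch, 1966). Set

$$\eta=\frac{\delta}{5NH^2},\qquad n_0=\big\lceil8\eta^{-2}\ln(|\mathcal M|/\eta)\big\rceil.$$

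First store $n_0$ initial states, and choose the initial law of $\hat M$ by maximum likelihood over $\mathcal M$. Then, for $t=0,\dots,H-1$, proceed as follows.

1. Let $d_t$ be the law of $(s_t,a_t)$ under $\pi$ in $\hat M$. It depends only on the part of $\hat M$ already chosen. Set $\bar\pi_t(a\mid s)=d_t(a\mid s)$, defined arbitrarily outside the support. By induction, the policy $\bar\pi$ also has the laws $d_0,\dots,d_t$ in $\hat M$.
2. Run $\bar\pi$ in $M$ through step $t$, $n_0$ times, with one query per action. Let $d_t'$ be the resulting law of $(s_t,a_t)$.
3. For point 1, store the view $\{t,t+1\}$ in each run. For point 2, draw in each run a fresh uniformly random hash function with $\lceil\log_2K\rceil+2$ output bits. Query the hash of $(r_t,s_{t+1})$, then store $s_t$.
4. Choose $\hat P_t$ among the time-$t$ kernels of $\mathcal M$ by maximum conditional likelihood of the outcomes, or of their hashes.

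We claim that, except with probability $\eta$,

$$\mathbb E_{(s,a)\sim d'_t}\,\mathrm{TV}\big(\hat P_t(\cdot\mid s,a),P_t(\cdot\mid s,a)\big)\le\eta.\tag{6}$$

Consider a kernel that violates (6). In point 2, its support and the true support have at most $2K$ elements together. Each element has a unique hash with probability at least $1/2$, so hashing preserves at least half of the distance in expectation. In both cases, the conditional laws of the recorded outcome are therefore at a distance $\Delta$ with $\mathbb E\Delta>\eta/2$.

Two laws $p,p'$ at distance $\Delta$ satisfy $\sum\sqrt{pp'}\le1-\Delta^2/2$. Apply Markov's inequality to the square root of the likelihood ratio. The kernel is at least as likely as the true one with probability at most $\exp(-n_0\eta^2/8)\le\eta/|\mathcal M|$. A union bound proves the claim. The same argument bounds the error of the initial law by $\eta$.

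Suppose that all $H+1$ estimates succeed. The chain rule for $\bar\pi$, with expectations in $M$, gives $\mathrm{TV}(d_t,d'_t)\le(t+1)\eta$. The expectation in (6), taken under $d_t$ instead, is thus at most $(t+2)\eta$.

The chain rule for $\pi$, with expectations in $\hat M$, now bounds the distance between its trajectory laws in $\hat M$ and in $M$ by

$$\eta+\sum_{t=0}^{H-1}(t+2)\eta\le3H^2\eta.$$

Adding the failure probability $(H+1)\eta$, each simulated trajectory has conditional law within $5H^2\eta=\delta/N$ of the correct one. A last use of the chain rule bounds the distance between the outputs by $\delta$. The method uses $N(H+1)n_0$ trajectories, which is the stated number.

**Point 3.** Use the family of Appendix A.1 with $e_j=\{t,t+1\}$ for all $j$. No state has a seal, so the members are indexed by $b$ alone and $m=O(n)=O(H(H+k))$. One fully observed trajectory reveals $b$, through its reward or through (3). The lower bound is Proposition 7(iii). ∎

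## C Proof of Proposition 3

For each request, draw a policy from the mixture and run it, with one query per action. For each factor $f$, draw an independent $u$ uniformly in $[-1,1]$ and query whether $f>u$. Record $+1$ if so and $-1$ otherwise.

Given the trajectory, these signs are independent and their means are the factors. Their product is therefore an unbiased estimate of the requested number. Each node takes part in at most $p+1$ queries.

By Hoeffding's inequality, the average over $\lceil2\tau^{-2}\ln(2T/\delta)\rceil$ fresh trajectories is within $\tau$ except with probability $\delta/T$. A union bound over the requests concludes. ∎
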